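# Limits of robust estimation with parameter-free likelihood weights: a sensitivity integral approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-based weighted likelihood estimator (SWLE) of Fung (2022) fits a generalized linear model (GLM) to insurance losses with weights that do not involve the unknown parameters. We ask how much robustness can be gained by choosing other weights. For normal, Gamma and inverse-Gaussian GLMs with $P$ bounded covariates including an intercept, we prove that the reciprocal of the gross-error sensitivity, integrated over the intercept, is at most $\kappa/\sqrt P$ for every fixed weight function. With known dispersion and no censoring, $\kappa=\pi$, and this constant is sharp. The value $6\pi$ covers estimated dispersion, left truncation and right censoring.

For complete data without covariates, we also solve three minimax problems asymptotically. With small known dispersion, an optimal weight is the inverse fourth root of the variance function, cut off outside the range of means. In the normal model with estimated variance, Fung's weights are minimax over wide ranges of the mean, with the exact constant. In the Gamma model they are not. Over means in $[1,\rho]$ at a fixed dispersion $\phi$, their best sensitivity is $\rho^{(1+\phi)/(1+2\phi)+o(1)}$, while the optimum, attained by a rational weight, is $\rho^{\min\{1/2,\,1/(1+\phi)\}+o(1)}$.

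## 1 Introduction

A few unusual claims can distort a loss model fitted by maximum likelihood. Actuaries have therefore developed robust alternatives, including generalized medians (Brazauskas and Serfling, 2000), winsorized moments (Zhao et al., 2018) and truncated moments (Poudyal, 2021). For regression, the standard tools are the bounded-influence estimators of Krasker and Welsch (1982), Künsch et al. (1989) and Cantoni and Ronchetti (2001). These weight an observation by its residual, so the weights change with the parameter being fitted.

Fung (2021, 2022) instead fixes the weights before fitting and removes the resulting bias by renormalizing the weighted density. Related corrections occur in local likelihood (Eguchi and Copas, 1998) and, with parameter-dependent weights, in Windham (1995). The resulting SWLE can be computed with ordinary GLM software and extends to censored and truncated losses. Fung (2022) uses weights that keep the weighted density in the original family, which we call *conjugate*. Theorem 2 of that paper shows that, for suitably decaying weights, the influence function is bounded at each parameter value. Labouriau (2026) obtains a similar guarantee for moment estimators built on a fixed kernel.

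Such a guarantee does not say how large the bound is. One weight function may have to serve rating classes with very different claim sizes, or a portfolio whose claim level is only roughly known. If the bound deteriorates in these situations, is the conjugate form responsible, or would every weight function fail? The classical lower bounds on sensitivity (Hampel et al., 1986) cannot decide this, since they apply at one parameter value and do not grow with the range of claim sizes. We know of no earlier bound that exploits the absence of the parameter from the weights.

We make the following contributions.

Firstly, we bound the integral of the reciprocal sensitivity over the intercept, for every weight function. The bound holds for normal, Gamma and inverse-Gaussian GLMs with bounded covariates, deductibles and policy limits. Its constant $\pi$, for known dispersion and no censoring, cannot be improved. For weights that depend on the loss alone and common policy terms, a companion bound holds even if the weight is chosen with knowledge of the true parameter.

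Secondly, for complete data without covariates, we find the exact asymptotic minimax sensitivity in two settings: small known dispersion, and the normal model with estimated variance over a wide range of means. In the second, no weight function improves on the conjugate ones to first order.

Thirdly, for complete Gamma data without covariates, we find the exact growth exponents of the minimax sensitivity over all weights and over conjugate weights. The two differ at every dispersion.

Sections 2 and 3 set out the model and the estimator. Section 4 presents the sensitivity integral, Section 5 treats the minimax problems, and Section 6 concludes. All proofs are in the Appendix.

## 2 Generalized linear model (GLM)

Let a (transformed) loss have density
$$
f(y;\theta,\phi)=\exp\Big\{\frac{\theta y-A(\theta)+g(y)}{\phi}\Big\}k_1(y)k_2(\phi),\qquad y\in\mathcal Y, \tag{2.1}
$$
with mean $\mu=A'(\theta)$ and variance $\phi V(\mu)$. We consider the three families used by Fung (2022). In each, $g$ is strictly concave.

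| Family | $\mathcal Y$ | $g(y)$ | $V(\mu)$ |
|---|---|---|---|
| Normal | $\mathbb R$ | $-y^2/2$ | $1$ |
| Gamma | $(0,\infty)$ | $\log y$ | $\mu^2$ |
| Inverse-Gaussian | $(0,\infty)$ | $-1/(2y)$ | $\mu^3$ |

The covariate vector $x\in\mathbb R^P$ is bounded, its first coordinate is $1$, and $Q=E[xx^T]$ is invertible. The mean is $\mu(\eta)$, where $\eta=x^T\beta$ and $\mu(\cdot)$ is a $C^1$ diffeomorphism from an open interval $J$ onto $\mathcal Y$. We call $\beta$ *feasible* if $x^T\beta$ lies almost surely in a compact subset of $J$. The parameter $\Psi$ is $(\beta,\phi)$ when the dispersion is estimated and $\beta$ when it is known.

Each recorded claim has a deductible $T$ and a limit $C$, with $\inf\mathcal Y\le T<C\le\infty$. Given $z=(x,T,C)$, the loss $Y$ follows (2.1) conditioned on $Y>T$. It is observed exactly if $Y\le C$, and otherwise we only learn that $Y>C$. The law of $z$ does not depend on $\Psi$. The data are *complete* if $T=\inf\mathcal Y$ and $C=\infty$.

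## 3 SWLE with a general weight function

### 3.1 Construction

A *weight function* is any measurable $W(y,z)\ge0$ that does not involve $\Psi$. Let $\ell$ be the gradient in $\Psi$ of the conditional log-density of $Y$, and write
$$
E^*[h]=\frac{E[Wh\mid z]}{E[W\mid z]}.
$$
The SWLE sets to zero the sample sum of the scores
$$
\mathcal S=\begin{cases}W(Y,z)\,(\ell-E^*\ell),&Y\le C,\\[2pt] E\big[W(Y,z)\,(\ell-E^*\ell)\,\big|\,Y>C,z\big],&Y>C.\end{cases} \tag{3.1}
$$
This is the score of Fung (2022, Section 6), with the censored term written as a conditional expectation. It satisfies $E[\mathcal S\mid z]=0$. The conjugate weights are those whose logarithm is affine in $(y,g(y))$.

### 3.2 Measures of robustness

The influence function (Hampel, 1974) is
$$
\mathrm{IF}=\Gamma^{-1}\mathcal S,\qquad \Gamma=E[\mathcal S\ell^T].
$$
We take this as the definition. Under the usual regularity conditions, $\Gamma$ is minus the expected Jacobian of $\mathcal S$. By construction,
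$$
E[\mathrm{IF}\mid z]=0,\qquad E[\mathrm{IF}\,\ell^T]=\mathrm{Id}. \tag{3.2}
$$

The gross-error sensitivity of the regression coefficients is
$$
\gamma(\beta)=\sup_{y,z}\big(\mathrm{IF}_\beta^T\,Q\,\mathrm{IF}_\beta\big)^{1/2}.
$$
It is the largest root-mean-square change in the fitted linear predictors per unit of contamination. For complete data with Fisher information $I$, we also use
$$
\gamma_I=\sup\big(\mathrm{IF}^TI\,\mathrm{IF}\big)^{1/2},\qquad v_I=E\big[\mathrm{IF}^TI\,\mathrm{IF}\big].
$$
These are the information-standardized sensitivity and asymptotic variance, and neither depends on the parametrization. For maximum likelihood, $v_I$ is the number of parameters.

Suprema over observations are essential suprema, denoted $\|\cdot\|$ for scalar functions. All three measures are set to $\infty$ if $\mathcal S$ or $\Gamma$ is undefined, or if $\Gamma$ is singular.

## 4 A sensitivity integral for the SWLE

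### 4.1 The main bound

Define $\kappa$ by the following table. Truncation is allowed in every cell.

| | No censoring | Right censoring |
|---|---|---|
| $\phi$ known | $\pi$ | $2\sqrt3\,\pi$ |
| $\phi$ estimated | $2\sqrt3\,\pi$ | $6\pi$ |

Let $e_1=(1,0,\dots,0)^T$. Under a log link, replacing $\beta$ by $\beta+te_1$ multiplies all expected ground-up losses by $e^t$.

**Theorem 1.** *In the model of Section 2, fix the true dispersion and any weight function $W$.*

*(a) For every $\beta$,*
$$
\int\frac{dt}{\gamma(\beta+te_1)}\le\frac{\kappa}{\sqrt P}, \tag{4.1}
$$
*where the integral runs over all $t$ for which $\beta+te_1$ is feasible. In particular, $\sup\gamma\ge L\sqrt P/\kappa$ over every feasible interval of intercepts of length $L$.*

*(b) Suppose that $W$ depends only on $y$, that $T$ and $C$ are constant, and that $x^TQ^{-1}x\le B^2P$. If $\beta$ is feasible and $x^T\beta$ has a density bounded by $1/L$, then*
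$$
\gamma(\beta)\ge\frac{L\sqrt P}{\kappa B}.
$$

Thus a weight function has a limited total amount of robustness, and choosing it only decides where that amount is spent. Parameter-dependent weights face no such limit. In the normal linear model with known variance and complete data, Huber's (1973) estimator has the same finite sensitivity at every $\beta$, so its integral in (4.1) is infinite.

**Remark 1.** Part (a) holds the weight fixed while the parameter varies. It does not cover a procedure that re-centres the weight for each portfolio. Part (b) concerns one parameter value, so it allows any tuning of $W(y)$, including tuning at the true parameter. The weights in the numerical studies of Fung (2022) depend on $y$ alone. Both bounds are informative only when the range of linear predictors is wide.

### 4.2 Sharpness

**Theorem 2.** *Suppose that the data are complete and $x^TQ^{-1}x=P$ almost surely, as with $P$ equally likely rating classes. For each family, each link and each $\epsilon>0$, there is a bounded, compactly supported weight $W(y)$ such that*
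$$
\int_J\frac{dt}{\gamma(te_1)}\ge\frac{\pi-\epsilon}{\sqrt P}
$$
*for all sufficiently small $\phi$, whether $\phi$ is known or estimated.*

Hence the entry $\pi$ of the table is exact, and the other entries are within factors $2\sqrt3$ and $6$ of the best possible.

### 4.3 Finite contamination

The linear growth in Theorem 1 also appears at a fixed level of contamination.

**Proposition 1.** *Suppose that the data are complete, $P=1$, $\phi$ is known and $J=\mathbb R$. Let $W(y)$ and $yW(y)$ be bounded, with $W$ not zero almost everywhere, and let $F_\eta$ be the law of $Y$. For every $\epsilon\in(0,1)$, every interval of length $L>0$ contains an $\eta$ with the following property. For some $y$, the SWLE equation under $(1-\epsilon)F_\eta+\epsilon\delta_y$ has no solution within distance $\epsilon L/10$ of $\eta$.*

## 5 Minimax weight functions

Throughout this section the data are complete and $P=1$. For an interval $\mathcal I$ of means and a given true dispersion, put
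$$
G(W)=\sup_{\mu\in\mathcal I}\gamma_I,\qquad \bar v(W)=\sup_{\mu\in\mathcal I}v_I .
$$
The weight may be chosen with knowledge of $\mathcal I$ and of the true dispersion, even when the dispersion is then estimated.

### 5.1 Small dispersion

**Theorem 3.** *Let $\phi$ be known and $\mathcal I=[\mu_1,\mu_2]\subset\mathcal Y$, with $\mu_1<\mu_2$. In each of the three families,*
$$
\lim_{\phi\to0}\sqrt\phi\,\inf_WG(W)=\frac{\mu_2-\mu_1}{\{V(\mu_1)V(\mu_2)\}^{1/4}}. \tag{5.1}
$$
*The weights*
$$
W_\delta(y)=V(y)^{-1/4}\,1\{\mu_1-\delta\le y\le\mu_2+\delta\}
$$
*attain this value as $\phi\to0$ and then $\delta\to0$. For each small $\delta>0$, they also satisfy $\bar v(W_\delta)\to1$ as $\phi\to0$.*

Inside the range, these weights are $1$, $y^{-1/2}$ and $y^{-3/4}$ in the three families.

### 5.2 Normal model

We measure the mean in units of the true standard deviation, so the true $\phi$ is $1$.

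**Theorem 4.** *In the normal model with both parameters estimated and $\mathcal I=[-L/2,L/2]$,*
$$
\inf_WG(W)=(1+o(1))\,\frac{L^2}{\sqrt2}\qquad(L\to\infty).
$$
*The conjugate weight $W(y)=\exp(-2y^2/L^2)$ attains this value.*

The quadratic growth comes from the estimate of the variance. For log-normal losses in this setting, leaving the conjugate family brings no first-order gain.

### 5.3 Gamma model

The conjugate weights are now $y^be^{-sy}$. By a change of currency, any compact range of means can be written as $[1,\rho]$.

**Theorem 5.** *In the Gamma model, fix the true $\phi>0$, which may be known or estimated. Let $\mathcal I=[1,\rho]$ and $\rho\to\infty$.*

*(a) Over all weight functions,*
$$
\inf_WG(W)=\rho^{\alpha+o(1)},\qquad \alpha=\min\Big\{\frac12,\frac1{1+\phi}\Big\}.
$$
*This order is attained by*
$$
W(y)=\frac{y}{(1+y)(\rho^\alpha+y)}. \tag{5.2}
$$

*(b) Over conjugate weight functions,*
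$$
\inf_WG(W)=\rho^{(1+\phi)/(1+2\phi)+o(1)}.
$$

*(c) Conjugate weights with $\bar v(W)=\rho^{o(1)}$ have $G(W)\ge\rho^{1-o(1)}$. The weight (5.2) has $\bar v(W)=O(1)$ if $\phi<1/2$, and $\bar v(W)=\rho^{o(1)}$ if $\phi=1/2$.*

**Example 1.** Take $\phi=1/2$, the Gamma dispersion in the first simulation of Fung (2022). The best conjugate weight has sensitivity exponent $3/4$. The exponent is at least $1$ if a polynomial loss of efficiency is ruled out. The weight (5.2) has exponent $1/2$ without such a loss.

The weight (5.2) keeps the weighted log-likelihood concave in the natural parameters, because the weighted densities still form an exponential family. Its extra cost is a one-dimensional normalizing integral.

**Remark 2.** When $\phi$ is estimated, a conjugate Gamma weight needs $b>0$ to have finite $\gamma_I$. For $W(y)=e^{-sy}$, the term $W(y)\log y$ in the score is unbounded at zero. Corollary 2 of Fung (2022) therefore needs this amendment in the Gamma case. Theorem 5(b) optimizes over both $b$ and $s$.

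## 6 Concluding remarks

The pointwise robustness of the SWLE cannot be made uniform over an unbounded range of intercepts by any fixed weight function. For complete data without covariates, the room for improvement depends on the family. There is none to first order in the normal problem of Theorem 4, and there is a power of $\rho$ in the Gamma problem of Theorem 5.

Three questions remain open. We have not determined the best constant in (4.1) with estimated dispersion or censoring. The minimax results do not cover covariates or incomplete data. Finally, the inverse-Gaussian minimax problem is solved here only for small known dispersion.

## Appendix A: Proofs

### A.1 Two technical lemmas

We use three classical results. The first two are in Schneider (2014), and the third is in Edelman and Kostlan (1995).

- **John's theorem.** An $r$-dimensional normed space has a Euclidean norm with $|h|\le\|h\|\le\sqrt r\,|h|$.
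- **The Blaschke–Santaló inequality.** An origin-symmetric planar convex body $\mathcal K$ and its polar satisfy $\operatorname{area}(\mathcal K)\operatorname{area}(\mathcal K^\circ)\le\pi^2$.
- **Crofton's formula.** A $C^1$ curve $\omega$ on the unit sphere has length $\pi E\,\#\{\eta:\langle\omega(\eta),h\rangle=0\}$, where $h$ is uniform on the sphere.

**Lemma 1.** *Let $\mathcal V$ be a real normed space of dimension at most $r$. Let $(\Lambda_\eta)_{\eta\in J}$ be a $C^1$ curve of linear functionals of norm at most $1$. Suppose that $\eta\mapsto\Lambda_\eta h$ has at most $N$ zeros for every $h\ne0$. Put*
$$
\sigma(\eta)=\sup\{|\Lambda'_\eta h|:\ \|h\|\le1,\ \Lambda_\eta h=0\}.
$$
*Then $\int_J\sigma\le\pi N\sqrt r$. If $r=2$, then $\int_J\sigma\le\pi N$.*

For a curve on the dual unit sphere, $\sigma$ is the speed in the quotient Finsler structure of Faifman (2012). The planar estimate amounts to the bound $2\pi$ on the quotient girth studied there. We claim no novelty for it and include the proof for completeness.

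*Proof.* We may assume $\mathcal V\ne\{0\}$ and discard the at most $N$ points where $\Lambda_\eta=0$. In dimension one, $\sigma$ then vanishes. Otherwise, use John's Euclidean structure to identify functionals with vectors, so that $|\Lambda_\eta|\le\sqrt r$. Put $\omega=\Lambda/|\Lambda|$. If $\Lambda_\eta h=0$, then
$$
\Lambda'_\eta h=|\Lambda_\eta|\,\langle\omega'(\eta),h\rangle. \tag{A.1}
$$
Hence $\sigma\le\sqrt r\,|\omega'|$, and Crofton's formula gives $\int|\omega'|\le\pi N$.

In dimension two, let $\mathcal K$ be the unit ball of $\mathcal V$. Let $R$ and $R^\circ$ be the radial functions of $\mathcal K$ and $\mathcal K^\circ$, and let $\vartheta(\eta)$ be the polar angle of $\Lambda_\eta$. Since $\Lambda_\eta\in\mathcal K^\circ$, (A.1) gives
$$
\sigma\le|\vartheta'|\,R^\circ(\vartheta)\,R(\vartheta+\pi/2).
$$
The angle takes each value modulo $\pi$ at most $N$ times. By a change of variables, Cauchy–Schwarz and Blaschke–Santaló,
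$$
\int_J\sigma\le N\int_0^\pi R^\circ(\vartheta)R(\vartheta+\pi/2)\,d\vartheta
\le N\sqrt{\operatorname{area}(\mathcal K^\circ)\operatorname{area}(\mathcal K)}\le\pi N.\qquad\blacksquare
$$

The next lemma is the classical variation-diminishing property of exponential families (Karlin, 1968).

**Lemma 2.** *Let $h$ be polynomially bounded and not zero almost everywhere, with at most $N$ sign changes. Then $\theta\mapsto\int h(y)f(y;\theta,\phi)\,dy$ has at most $N$ zeros.*

*Proof.* The case $N=0$ is clear. Up to a positive factor, the integral is $H(\theta)=\int h(y)e^{\theta y/\phi}k(y)\,dy$ for some $k>0$. If $h$ changes sign at $y_0$, the derivative of $e^{-\theta y_0/\phi}H(\theta)$ is a positive multiple of the same transform of $(y-y_0)h(y)$. This function has one sign change fewer. Induction and Rolle's theorem finish the proof. ∎

### A.2 Proof of Theorem 1

Fix $z$. Let $\mathcal V_z$ consist of the essentially bounded functions on $(T,\infty)$ of the form
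$$
h(y)=W(y,z)\{u_0+u_1y+u_2g(y)\}\,1\{y\le C\}+u_3\,1\{y>C\},
$$
with $u_2=0$ if $\phi$ is known, and give it the supremum norm. This space does not depend on $\Psi$.

Its dimension is at most $r$, where $r=2,3,4$ in the cases $\kappa=\pi,\,2\sqrt3\pi,\,6\pi$. Its members have at most $r-1$ sign changes. Indeed, the expression in braces has at most two by strict concavity of $g$, and at most one if $u_2=0$, while censoring adds at most one.

Let $\Lambda_\eta h=E_\eta[h(Y)\mid z]$. This is a $C^1$ curve of functionals of norm at most $1$, and $\Lambda'_\eta h=E[h\ell_\eta\mid z]$, where $\ell_\eta$ is the conditional score for $\eta$. Lemmas 1 and 2, with $N=r-1$, give
$$
\int_J\sigma_z(\eta)\,d\eta\le\kappa\qquad\text{for every }z. \tag{A.2}
$$

We now use the trace argument behind the classical $\sqrt P$ bounds (Krasker and Welsch, 1982; Hampel et al., 1986). Suppose $\gamma(\beta)<\infty$, and put $h_z=x^T\mathrm{IF}_\beta(\cdot,z)$ and $d(x)=(x^TQ^{-1}x)^{1/2}$. By (3.1), (3.2) and Cauchy–Schwarz, almost every $z$ satisfies
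$$
h_z\in\mathcal V_z,\qquad \Lambda_{x^T\beta}h_z=0,\qquad \|h_z\|\le\gamma(\beta)d(x).
$$
Since $\ell_\beta=\ell_\eta x$, the trace of the $\beta$-block of (3.2) gives
$$
P=E[h_z\ell_\eta]\le\gamma(\beta)\,E\big[d(x)\,\sigma_z(x^T\beta)\big]. \tag{A.3}
$$

For (a), apply (A.3) at $\beta+te_1$, divide by $P\gamma$ and integrate over $t$. Points with $\gamma=\infty$ contribute nothing. Tonelli's theorem may be applied to the measurable ratio $|E[h_z\ell_\eta\mid z]|/\|h_z\|$, with $0/0=0$, which $\sigma_z$ dominates. By (A.2), the integral is at most $\kappa E[d(x)]/P$. This is at most $\kappa/\sqrt P$, because $E[d(x)^2]=P$.

For (b), $\sigma_z=\sigma$ does not depend on $z$, so $E\sigma(x^T\beta)\le\kappa/L$. Then (A.3) gives $P\le\gamma(\beta)B\sqrt P\,\kappa/L$. ∎

### A.3 Proof of Theorem 2

The cumulant generating function of $Y$ is $\{A(\theta+\phi u)-A(\theta)\}/\phi$. Chernoff's bound therefore gives, for fixed $\mu$ and $\delta>0$,
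$$
\Pr(|Y-\mu|>\delta)\le2e^{-c_0/\phi},\qquad c_0=c_0(\mu,\delta)>0. \tag{A.4}
$$

Choose $R$ large, then $y_0$ and $c>0$ such that $\mathcal J=[y_0-Rc,y_0+Rc]\subset\mathcal Y$. Put $W_0(y)=\{c^2+(y-y_0)^2\}^{-1/2}$. The determinant of $(c,y-y_0)$ and $(c,\mu-y_0)$ is at most the product of their lengths, so
$$
W_0(y)|y-\mu|\le\frac1{cW_0(\mu)}. \tag{A.5}
$$
Let $W$ be a step function that vanishes outside $\mathcal J$ and satisfies $(1-1/R)W_0\le W\le W_0$ on $\mathcal J$.

Fix $t$ such that $\mu=\mu(t)$ is interior to a step, and let $w=W(\mu)$. As $\phi\to0$, the quantities $E|\ell|^4$ and $\sup_{y\in\mathcal J}|\ell|$ grow at most polynomially in $1/\phi$. The information matrix is block diagonal, with $I_{\beta\beta}=Q\mu'(t)^2/\{\phi V(\mu)\}$ and $I_{\phi\phi}\ge1/(2\phi^2)$.

By (A.4) and Cauchy–Schwarz, $E^*\ell$ and $\Gamma-wI$ are exponentially small. Hence, uniformly in $(y,x)$,
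$$
\mathrm{IF}_\beta=\frac{W(y)(y-\mu)}{w\,\mu'(t)}\,Q^{-1}x+o(1).
$$
Fatou's lemma and (A.5) now give
$$
\liminf_{\phi\to0}\sqrt P\int_J\frac{dt}{\gamma(te_1)}
\ge\int_{\mathcal J}\frac{W(\mu)\,d\mu}{\sup_yW(y)|y-\mu|}
\ge\Big(1-\frac1R\Big)\int_{\mathcal J}cW_0(\mu)^2\,d\mu .
$$
The last integral equals $2\arctan R$, which tends to $\pi$. ∎

### A.4 Proof of Proposition 1

From here on the data are complete and $P=1$. We write
$$
\lambda(\mu)=E_\mu W,\qquad m(\mu)=E^*_\mu Y .
$$
The weighted densities have a strictly monotone likelihood ratio, so $m$ is strictly increasing.

Use the two-dimensional space $\mathcal V=\operatorname{span}\{W,yW\}$, the curve $\Lambda_\eta$ of Section A.2, and John's Euclidean structure. Since $\Lambda_\eta W>0$, the curve has a continuous polar angle $\vartheta$. This angle is injective modulo $\pi$ by Lemma 2. It is therefore monotone, with total variation at most $\pi$. For almost every $y$, evaluation at $y$ is a functional $\delta_y$ of norm at most $1$ on $\mathcal V$.

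Given $\eta$, take $h$ with $|h|=1$ and $\Lambda_\eta h=0$. Since $\|h\|\ge1$, we can choose such a $y$ with $|h(y)|\ge0.99$. The functional $u=(1-\epsilon)\Lambda_\eta+\epsilon\delta_y$ then satisfies $|u|\le\sqrt2$ and $|uh|\ge0.99\epsilon$.

If $\eta'$ solves the contaminated equation, then $u$ and $\Lambda_{\eta'}$ annihilate the same nonzero score, so they are parallel. Thus
$$
|\vartheta(\eta')-\vartheta(\eta)|\ge|uh|/|u|>0.7\epsilon .
$$
Suppose that for every $\eta$ in the interval such a solution exists within distance $d=\epsilon L/10$. Then
$$
0.7\epsilon L\le\int_{\mathbb R}|\vartheta(\eta+d)-\vartheta(\eta-d)|\,d\eta\le2\pi d<0.63\,\epsilon L,
$$
a contradiction. ∎

### A.5 Proof of Theorem 3

If $G(W)<\infty$, then $W(y)\{y-m(\mu)\}$ is bounded for two different values of $m(\mu)$, so $W$ is bounded. This holds for known or estimated dispersion, and it justifies differentiation under the integral here and in Section A.6.

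With known dispersion, the influence function for $\mu$ is
$$
h_\mu(y)=\frac{W(y)\{y-m(\mu)\}}{\lambda(\mu)m'(\mu)},\qquad m'(\mu)=\frac{\operatorname{Var}^*_\mu Y}{\phi V(\mu)},
$$
and $\gamma_I=\|h_\mu\|/\sqrt{\phi V(\mu)}$. For any two means, the factors $\lambda$ cancel in the product
$$
|E_\nu h_\mu|\,|E_\mu h_\nu|=\frac{\{m(\nu)-m(\mu)\}^2}{m'(\mu)m'(\nu)}. \tag{A.6}
$$

*Lower bound.* Suppose that $\sqrt\phi\,G(W)\le K_0$ along a sequence $\phi\to0$, with $W$ depending on $\phi$. Put $h=h_\mu/\sqrt{\phi V(\mu)}$. Then $Eh^2\ge1$ by (3.2) and Cauchy–Schwarz. Since $h$ has mean zero and the sign of $y-m(\mu)$,
$$
1\le\gamma_IE|h|\le2\gamma_I^2\min\{\Pr(Y>m(\mu)),\ \Pr(Y<m(\mu))\}.
$$
Both probabilities are therefore at least $\phi/(2K_0^2)$. By (A.4), $m(\mu)\to\mu$ for every $\mu\in\mathcal I$.

Fix a small $\delta>0$. The mean value theorem gives points $\mu\in[\mu_1,\mu_1+\delta]$ and $\nu\in[\mu_2-\delta,\mu_2]$, depending on $\phi$, at which $m'\to1$. By (A.6) and monotonicity of $m$,
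$$
K_0^2\sqrt{V(\mu)V(\nu)}\ge(\mu_2-\mu_1-2\delta)^2-o(1).
$$
Letting $\delta\to0$ shows that $K_0$ is at least the right side of (5.1).

*Upper bound.* Take $W=W_\delta$ and $Z=(Y-\mu)/\sqrt{\phi V(\mu)}$. Uniformly on $\mathcal I$, $EZ^4=O(1)$ and $E\{W(Y)-W(\mu)\}^2\to0$. Hence
$$
E[W^jZ^k]-W(\mu)^jEZ^k\to0\qquad(j=1,2;\ k=0,1,2).
$$
It follows that $\lambda\to W(\mu)$, $m\to\mu$, $m'\to1$ and $v_I\to1$ uniformly. Consequently,
$$
\sqrt\phi\,G(W_\delta)\to\max_{\mu\in\mathcal I,\ \mu_1-\delta\le y\le\mu_2+\delta}\frac{|y-\mu|}{\{V(y)V(\mu)\}^{1/4}}.
$$
For $V(\mu)=\mu^p$ with $p\in\{0,2,3\}$, this ratio increases when the larger argument increases or the smaller one decreases. The maximum therefore tends to (5.1) as $\delta\to0$. ∎

### A.6 Proof of Theorem 4

Here $\gamma_I^2=\sup(\mathrm{IF}_\mu^2+\mathrm{IF}_\phi^2/2)$. Let $q_\mu$ be the monic quadratic orthogonal to $1$ and $y$ under $E^*_\mu$. Since $q_\mu(m)<E^*q_\mu=0$, it has real zeros $z_1<m<z_2$. Put $\bar z=(z_1+z_2)/2$.

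Differentiate $E_\mu[Wq_\mu p]=0$ in $\mu$ for a fixed linear polynomial $p$, and then set $p=y-m$. This yields the standard Toda identity $E^*q_\mu^2=2\bar z'm'$. In particular, both derivatives are positive. The function $\mathrm{IF}_\phi$ is $W$ times a quadratic, and (3.2) determines it as
$$
h_\mu:=\mathrm{IF}_\phi=\frac{2Wq_\mu}{\lambda E^*q_\mu^2}=\frac{Wq_\mu}{\lambda\,m'\bar z'}. \tag{A.7}
$$

*Lower bound.* Let $H=\sup_{\mu\in\mathcal I}\|h_\mu\|$. We must show $H\ge(1-o(1))L^2$, so assume $H\le L^2$.

We first locate the zeros. By (3.2), $Eh_\mu^2\ge2$, and so $E|h_\mu|\ge2/H$. Put $D=1+|z_1-\mu|$. The normal density is $O(1/D)$ within distance $D/2$ of $z_1$. Hence $\Pr(|Y-z_1|\le\epsilon D)\le c_1\epsilon$ for all $\epsilon>0$, with an absolute constant $c_1$. Taking $\epsilon=1/(c_1H^2)$ gives
$$
E|h_\mu(Y)(Y-z_1)|\ge\epsilon D\Big(\frac2H-Hc_1\epsilon\Big)=\frac{D}{c_1H^3}.
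$$
On the other hand, $h_\mu(y)(y-z_1)$ has mean zero and the sign of $y-z_2$. By Cauchy–Schwarz,
$$
E|h_\mu(Y)(Y-z_1)|\le2HD\,\min\{\Pr(Y>z_2),\Pr(Y<z_2)\}^{1/2}.
$$
Both probabilities are thus at least $(2c_1H^4)^{-2}$. The same argument applies with the zeros interchanged. So $z_1$, $z_2$ and $m$ all equal $\mu+O(\sqrt{\log L})$, uniformly on $\mathcal I$.

On each end subinterval of $\mathcal I$ of length $\sqrt L$, the function $m+\bar z$ increases by $(2+o(1))\sqrt L$. Each therefore contains a point with $m'+\bar z'=2+o(1)$, and hence $m'\bar z'\le1+o(1)$. Label these two points $\mu$ and $\nu$ so that $\lambda(\nu)\ge\lambda(\mu)$. By (A.7) and Jensen's inequality,
$$
H\ge E_\nu h_\mu\ge\frac{\lambda(\nu)}{\lambda(\mu)}\,\frac{q_\mu(m(\nu))}{m'(\mu)\bar z'(\mu)}\ge(1-o(1))L^2 .
$$

*Upper bound.* Let $W=e^{-\tau y^2/2}$ with $\tau=4/L^2$, and put $d=1/(1+\tau)$. The weighted law is $N(d\mu,d)$, and $\lambda=\sqrt d\,e^{-\tau d\mu^2/2}\ge(1-o(1))e^{-1/2}$. Direct calculation gives
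$$
\mathrm{IF}_\phi=\frac{W\{(y-m)^2-d\}}{\lambda d^2},\qquad
\mathrm{IF}_\mu=\frac{W\,(y-m)}{\lambda d}+\tau m\,\mathrm{IF}_\phi .
$$
The maximum of $W(y)(|y|+L/2)^2$ is $L^2e^{-1/2}$, attained at $|y|=L/2$. Thus $\|\mathrm{IF}_\phi\|\le(1+o(1))L^2$ and $\|\mathrm{IF}_\mu\|=O(L)$, uniformly on $\mathcal I$. ∎

### A.7 Proof of Theorem 5

Let $a=1/\phi$ be the shape parameter. Constants $K$ depend only on $a$ and may change between occurrences. We write $X\lesssim X'$ for $X\le K(\log\rho)^KX'$.

At a given $\mu$, use the natural parameters for the statistic $U=(U_1,U_2)=(Y/\mu,\log(Y/\mu))$. Then
$$
\ell=U-EU,\qquad \mathcal S=W\,(U-E^*U),\qquad \Gamma=\lambda\operatorname{Cov}^*(U).
$$
The law of $U$, and hence $I$, does not depend on $\mu$. So $\gamma_I$ and $v_I$ are within constant factors of $\sup|\mathrm{IF}|$ and $E|\mathrm{IF}|^2$. If $\phi$ is known, delete the second coordinate throughout.

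**Step 1: a constraint on every weight.** In proving the lower bounds we may assume $G=G(W)\le\rho$. Let $h=W\,(y-m)=\mu\mathcal S_1$. Since $h=E[h\ell]^T\mathrm{IF}$,
$$
\|h\|\le G\,E\big[|h|\,|I^{-1/2}\ell|\big].
$$
The variable $|I^{-1/2}\ell|$ has an exponential moment. For a suitable $K$, the event that it exceeds $K\log\rho$ contributes at most $\|h\|/(2\rho)$ to the expectation. Hence $\|h\|\le H\,E|h|$, where $H=KG\log\rho\ge1$.

Now $E|h|=2Eh^+=2Eh^-$, so both $\Pr(Y>m)$ and $\Pr(Y<m)$ are at least $1/(2H)$. The Gamma tails give
$$
m(1)\lesssim1,\qquad m(\rho)\gtrsim\rho\,G^{-1/a}. \tag{A.8}
$$
Bounding $Eh^-$ directly, we also obtain, for almost every $y$,
$$
W(y)\,|y-m(\mu)|\le2H\,m(\mu)\,E_\mu\big[W1\{Y<m(\mu)\}\big]. \tag{A.9}
$$

**Step 2: lower bound in (a).** Put $y_1=4H\max\{1,m(1)\}$, so that $y_1\lesssim G$. If $m(\rho)\le2y_1$, then (A.8) gives $G\gtrsim\rho^{a/(a+1)}\ge\rho^\alpha$.

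Otherwise, let $w_0=\sup_{y\le y_1}W(y)$. Equation (A.9) at $\mu=1$ gives $W(y)\le w_0y_1/y$ for $y>y_1$. Therefore
$$
W(y)\le w_0\min\{1,y_1/y\},\qquad w_0>0 .
$$
Equation (A.9) at $\mu=\rho$, applied to $y\le y_1$, gives $w_0\le4H\,E_\rho W$. Consequently, for every $0<p<\min\{a,1\}$,
$$
1\le4H\,E_\rho(y_1/Y)^p\le y_1^{1+p}\rho^{-p}\,E[U_1^{-p}].
$$
The last expectation is finite, so $G\ge\rho^{p/(1+p)-o(1)}$. Let $p$ increase to $\min\{a,1\}$.

**Step 3: lower bounds in (b) and (c).** Let $W=y^be^{-sy}$. Finiteness of $G$ forces $b\ge0$ and $s>0$. Put $y_0=(b+1)/s$. Then $\|W\|\le eW(y_0)$, so (A.9) at $\mu=1$ and $y=y_0$ gives
$$
y_0\le m(1)(1+2eH)\lesssim G. \tag{A.10}
$$

Every $h=Wq$ with $q\in\operatorname{span}\{1,y,\log y\}$ satisfies
$$
|h(y)|\le K\|h\|\,e^{-y/(4y_0)}. \tag{A.11}
$$
This is clear for $y\le2y_0$. For $y\ge2y_0$, scale invariance of the span and equivalence of norms give
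$$
|q(y)|\le K\frac y{y_0}\max_{[y_0,2y_0]}|q|\le K\frac y{y_0}\,\frac{\|h\|}{W(2y_0)},
$$
because $W$ decreases beyond $y_0$. On the same range, $(\log W)'\le-s/2\le-1/(2y_0)$, and (A.11) follows.

Take $h=\mathrm{IF}_1$ at $\mu=\rho$. Then $E[hU_1]=1$ and $\|h\|\le KG$. The density of $Y$ is at most $Ky^{a-1}\rho^{-a}$, so (A.11) gives
$$
1\le KG\,(y_0/\rho)^{a+1}.
$$
With (A.10), this proves $G\gtrsim\rho^{(a+1)/(a+2)}$, the lower bound in (b).

By (A.11), the event $Y>8y_0\log\rho$ contributes at most $KG\rho^{-2}=o(1)$ to $E[hU_1]$. Cauchy–Schwarz on its complement gives
$$
1\lesssim\bar v(W)\,(y_0/\rho)^{a+2}\lesssim\bar v(W)\,(G/\rho)^{a+2}.
$$
This proves the first assertion of (c).

**Step 4: upper bound in (b).** Take $b=1/\log\rho$ and $s=\rho^{-(a+1)/(a+2)}$. The weighted law is Gamma with shape $a+b$ and rate $\zeta=s+a/\mu$. Constant factors in $W$ do not affect the influence function, so at a given $\mu$ we may write $W=(\zeta y)^be^{-sy}$. Then $\lambda\ge(\zeta\mu)^{-a}/K$.

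Under $E^*$, the vector $(\zeta Y,\log\zeta Y)$ has bounded mean and a covariance matrix with bounded inverse. Since $U_1=\zeta Y/(\zeta\mu)$ and $\zeta\mu\ge a$,
$$
|\mathrm{IF}|\le K(\zeta\mu)^{a+1}(\zeta y)^be^{-sy}\big(1+\zeta y+|\log\zeta y|\big)\lesssim(\zeta\mu)^{a+1}\,\zeta/s .
$$
Here we used $\sup_{u\le1}u^b|\log u|\le1/b$ and $(\zeta/s)^b\le K$. The right side is at most $K/s$ when $\mu\le1/s$, and at most $K(s\rho)^{a+1}$ otherwise. Both bounds are of order $\rho^{(a+1)/(a+2)}$.

**Step 5: upper bounds in (a) and (c).** Take the weight (5.2), and put $c=\rho^\alpha$ and $w=1/(c+\mu)$. Then
$$
W\ge w/4\ \text{ on }[\mu,2\mu],\qquad W\le1/c,\qquad W\le w\max\{1,1/U_1\}. \tag{A.12}
$$
The first inequality gives $\lambda\ge w/K$ and $\Gamma\succeq(w/K)\,\mathrm{Id}$. In particular, the Schur complement $\Delta=\Gamma_{11}-\Gamma_{12}^2/\Gamma_{22}$ is at least $w/K$.

Since $W/\lambda\le K\rho$ and $Ee^{a|U_2|/2}<\infty$, Jensen's inequality gives $E^*|U_2|\lesssim1$. The last inequality of (A.12) then gives $\lambda E^*U_1\le2w$ and $|\Gamma_{12}|\lesssim w$. Together with $yW(y)\le1$ and $W(y)|\log y|\lesssim1/c$, these imply
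$$
|\mathcal S_1|\le\frac1\mu+\frac{2w}{c\lambda},\qquad |\mathcal S_2|\lesssim\frac1c .
$$

The weighted density of $U_2$ has logarithmic derivative at most $a+1$. Integrating its derivative from $-\infty$ shows that the density itself is at most $a+1$. Its variance is therefore at least $1/\{12(a+1)^2\}$, and $\Gamma_{22}\ge\lambda/K$.

Solving $\Gamma\,\mathrm{IF}=\mathcal S$ gives
$$
\mathrm{IF}_1=\frac{\mathcal S_1-\Gamma_{12}\mathcal S_2/\Gamma_{22}}{\Delta},\qquad
\mathrm{IF}_2=\frac{\mathcal S_2-\Gamma_{12}\mathrm{IF}_1}{\Gamma_{22}},
$$
and hence
$$
|\mathrm{IF}|\lesssim\frac1{\mu w}+\frac1{c\lambda}\le2c+\frac1{c\lambda}.
$$
For known dispersion, the same bound follows from $\mathrm{IF}=\mathcal S_1/\Gamma_{11}$.

If $\mu\le c$, then $c\lambda\ge1/K$. If $\mu>c$, then $c\lambda\ge c/(K\mu)$, and also
$$
c\lambda\ge\tfrac16\Pr(c\le Y\le2c)\ge(c/\mu)^a/K.
$$
Thus $G(W)\lesssim c+(\rho/c)^{\min\{a,1\}}=2\rho^\alpha$, which proves (a).

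Finally, let $a\ge2$. By (A.12), $|E^*U|\le K$, so
$$
v_I\le Kw^{-2}\,E\big[W^2(1+|U|^2)\big].
$$
For $a>2$, this is bounded by the last inequality of (A.12). For $a=2$ and $0<\epsilon<1$, the last two inequalities of (A.12) give $W^2\le w^2(2\rho)^\epsilon\max\{1,1/U_1\}^{2-\epsilon}$. Hence $\bar v(W)=O(\rho^\epsilon)$ for every such $\epsilon$, which completes (c). ∎
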